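# Number and range of nonnegativity cuts for semidefinite relaxations of short-range side chain positioning

Claude

*Autonomous unpublished manuscript*

**Key Words:** Side Chain Positioning, Semidefinite Programming, Doubly Nonnegative Relaxation, Cutting Planes.

**AMS Subject Classification:** 90C22, 90C27, 92E10.

## Abstract

The semidefinite programming (SDP) relaxation of side chain positioning can be tightened with the cuts $Y_{uv}\ge0$. We ask how many of these cuts are needed, and how far apart the residues that they join must be. We consider $p$ residues in $\mathbb R^3$ at mutual distance at least one, with at most $m$ rotamers each, a fixed interaction radius, and total absolute energy at most one per residue.

If the relaxation with all cuts is exact with margin $1/\kappa$, then the $O(pm^2\kappa^{3/2})$ cuts of range $O(\sqrt\kappa)$ keep it exact. Without assuming exactness, and for fixed $m$, a cutting plane method finds $O(p\,\epsilon^{-6/5}\log^{3/5}(1/\epsilon))$ cuts that lose at most $\epsilon$ per residue against the bound with all cuts. For interaction radius at least 20, and $p$ large in terms of $\kappa$ or $\epsilon$, we construct lattice instances on which the range is optimal up to a constant and both counts are optimal up to logarithmic factors. On these instances almost all of the necessary cuts join residues that do not interact.

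## 1 Introduction

The *side chain positioning* problem (SCP) asks for one rotamer at each residue of a fixed protein backbone, chosen to minimize a sum of self and pair energies. Chazelle et al. [6] introduced an SDP relaxation in which every matrix entry is nonnegative. Burkowski, Cheung and Wolkowicz [4] facially reduced this relaxation and treated the nonnegativity constraints as cutting planes. For the protein 1TIM, about 0.7% of the 329,760 available cuts gave a rank one solution. Their method gives priority to cuts with a very negative product $E_{uv}Y_{uv}$, and hence to residues that interact.

This raises two questions. Does the geometry of a protein guarantee that few cuts suffice? Can these cuts be found among interacting residues? For short-range energies we show that the number of cuts is linear in the number of residues, at fixed accuracy or margin, and we determine the worst-case exponents in these two parameters. The answer to the second question is no.

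### 1.1 Problem definition

#### 1.1.1 The relaxations

Let $\mathcal V_1,\dots,\mathcal V_p$ be the rotamer sets, with $1\le|\mathcal V_k|\le m$ and $m\ge2$. Let $E$ be the symmetric energy matrix, with blocks $E^{kl}$. SCP minimizes $x^TEx$ over *conformations*, the $0,1$ vectors with a single one in each $\mathcal V_k$.

A *cut* is a pair $uv$ of rotamers from different residues, and $\mathcal I_{\ge0}$ is the set of all cuts. For $\mathcal I\subseteq\mathcal I_{\ge0}$, let $\mathcal F(\mathcal I)$ be the set of Gram matrices $Y=(\langle\xi_u,\xi_v\rangle)$ such that, for some unit vector $\xi_0$,

$$
\text{the }\xi_u,\ u\in\mathcal V_k,\text{ are orthogonal and sum to }\xi_0\quad\forall k,\qquad Y_{uv}\ge0\quad\forall\,uv\in\mathcal I .
$$

This compact convex set is the feasible set of the relaxation DSDP-1 of [4], with row and column zero omitted. We write $y_u=Y_{uu}=\langle\xi_u,\xi_0\rangle$ and

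$$
d(\mathcal I)=\min_{Y\in\mathcal F(\mathcal I)}\langle E,Y\rangle,\qquad d_+=d(\mathcal I_{\ge0}).
$$

#### 1.1.2 Short-range instances

Fix $\rho\ge1$. An instance is *short-range* if its residues have locations $z_k\in\mathbb R^3$, at mutual distance at least one, and

$$
E^{kl}=0\ \text{ if }\|z_k-z_l\|>\rho,\qquad \sum_l\|E^{kl}\|_{\max}\le1\quad\forall k .
$$

Here $\|\cdot\|_{\max}$ is the largest absolute entry, so the second condition fixes the unit of energy. The *range* of a cut is the distance between its two residues. Let $\mathcal I_r$ be the set of cuts of range at most $r$. A volume argument gives $|\mathcal I_r|=O(pm^2r^3)$ for $r\ge1$.

Given a conformation $x^*$ with rotamers $u_1^*,\dots,u_p^*$, put $\tau_k=1-y_{u_k^*}$ and $\tau(Y)=\sum_k\tau_k$. For $\kappa\ge1$, the instance is *$\kappa$-exact* if some $x^*$ satisfies

$$
\langle E,Y\rangle\ge x^{*T}Ex^*+\tau(Y)/\kappa\qquad\forall\,Y\in\mathcal F(\mathcal I_{\ge0}).
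$$

Equivalently, $x^*x^{*T}$ still solves the full relaxation after the self energy of each $u^*_k$ is raised by $1/\kappa$.

### 1.2 Main results

Constants in the upper bounds may depend on $\rho$. The constant $c>0$ and the thresholds on $\kappa$ and $\epsilon$ are absolute.

**Theorem 1.1 (Exactness).**

1. *For every $\kappa$-exact short-range instance, $x^*x^{*T}$ is the unique optimal solution of the relaxation with the $O(pm^2\kappa^{3/2})$ cuts of range at most $6\rho\sqrt\kappa$.*
2. *Let $\rho\ge20$, let $\kappa$ be sufficiently large, and let $p\ge\kappa^{3/2}$. For every $m\ge2$ there is a $\kappa$-exact short-range instance on which every $\mathcal I$ with $d(\mathcal I)=d_+$ contains a cut of range at least $c\sqrt\kappa$ and satisfies*
$$|\mathcal I|\ge c\,pm^2\kappa^{3/2}/\sqrt{\log\kappa}.$$

**Theorem 1.2 (Approximation).**

1. *For every short-range instance and $0<\epsilon\le1/2$, there is a set $\mathcal I$ with $d(\mathcal I)\ge d_+-\epsilon p$ and*
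$$|\mathcal I|=O\big(pm^{13/5}\epsilon^{-6/5}\log^{3/5}(m/\epsilon)\big).$$
*It is found by a cutting plane method whose convex subproblems, assumed to be solved exactly, never contain more than this many cuts.*
2. *Let $\rho\ge20$, let $\epsilon$ be sufficiently small, and let $p\ge\epsilon^{-6/5}$. For every $m\ge2$ there is a short-range instance on which every $\mathcal I$ with $d(\mathcal I)\ge d_+-\epsilon p$ satisfies*
$$|\mathcal I|\ge c\,pm^2\big(\epsilon\log(1/\epsilon)\big)^{-6/5}.$$

Thus, for exactness, taking all cuts in a ball around each residue is nearly optimal in the worst case. With $\kappa=p^{2/3}$, an instance with only $O(pm^2)$ nonzero energies needs $\Omega(p^2m^2/\sqrt{\log p})$ cuts. For approximation, the bound for the ball rule has exponent $3/2$ (Lemma 2.1), and selecting the cuts lowers it to $6/5$.

Later work on SCP handles all the cuts at once by a splitting method [5]. For sparse quadratic programs, Günlük et al. [8] project the doubly nonnegative cone onto the sparsity pattern, which yields general linear inequalities. Khajavirad [10] gives graph conditions for the exactness of strengthened relaxations. We know of no earlier matching bounds on the number or range of the cuts $Y_{uv}\ge0$.

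Several of our tools come from elsewhere.

- Lemma 2.1 adapts IMS localization for Schrödinger operators [12].
- The log-determinant potential in Section 3 is the regularizer of Christiano [7] and Awasthi et al. [1] for online local learning.
- Simulating long-range interactions by local auxiliary fields is familiar in physics, e.g., [11].
- Section 5 uses the Schur product and the trace of a cube. These were used to bound the second eigenvalue of dense regular graphs in [2, 3, 9].

### 1.3 Outline

Sections 2 and 3 prove the upper bounds. Section 4 constructs the lattice instances. In Section 5 we use duality to find matrices that evade a given set of cuts, and in Section 6 we extend them to feasible points. Concluding remarks are in Section 7.

### 1.4 Preliminaries

The letters $C,c$ denote positive absolute constants that may change from line to line. We write $M\succeq0$ for semidefiniteness and $M\ge0$ for entrywise nonnegativity. The vector of ones is $\bar e$. The Frobenius norm is $\|M\|_F$, and $\|M\|_{S_3}$ is the $\ell_3$ norm of the singular values. For $M$ of order $n$,

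$$
\|M\|_F\le n^{1/6}\|M\|_{S_3},\qquad \|M\|_{S_3}^3\le\|M\|_{\rm op}\|M\|_F^2 .
$$

## 2 Localization of the SDP Relaxation

We first show that violations of distant cuts can be repaired cheaply. If $Y\in\mathcal F(\mathcal I_\rho)$ and $E^{kl}\ne0$, then the block $Y^{kl}$ is nonnegative and its entries sum to one. In particular, $|\langle E,Y\rangle|\le p$.

**Lemma 2.1.** *Consider a short-range instance. Let $R\ge1$ and $Y\in\mathcal F(\mathcal I_{\rho R})$. There is $Y'\in\mathcal F(\mathcal I_{\ge0})$, with the same diagonal, such that $Y'_{uv}=y_uy_v$ for all cuts of range greater than $\rho R$ and, for every conformation $x^*$,*

$$
\langle E,Y'\rangle\le\langle E,Y\rangle+R^{-2}\min\{14p,\ 28\tau(Y)\}.
$$

*Proof.* Let $\zeta\in L^2(\mathbb R^3)$ be the unit vector proportional to $(\rho R/2-\|z\|)_+$. Integration gives $\|\nabla\zeta\|^2=40/(\rho R)^2$. Put $\zeta_k=\zeta(\cdot-z_k)$ and $\Theta_{kl}=\langle\zeta_k,\zeta_l\rangle\in[0,1]$. Then $\Theta_{kl}=0$ beyond distance $\rho R$. For $\|z_k-z_l\|\le\rho$, radial symmetry gives

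$$
1-\Theta_{kl}=\tfrac12\|\zeta_k-\zeta_l\|^2\le\tfrac16\rho^2\|\nabla\zeta\|^2\le7/R^2 .
$$

For $u\in\mathcal V_k$, let $\xi_u'=y_u\xi_0\oplus\big((\xi_u-y_u\xi_0)\otimes\zeta_k\big)$. Within each residue these vectors are orthogonal and sum to $\xi_0\oplus0$. Their Gram matrix is

$$
Y'_{uv}=\Theta_{kl}Y_{uv}+(1-\Theta_{kl})y_uy_v,\qquad u\in\mathcal V_k,\ v\in\mathcal V_l,
$$

and it satisfies every cut.

For interacting residues $k\neq l$, both $Y^{kl}$ and $(y_uy_v)$ are probability distributions. Each gives mass at least $1-\tau_k-\tau_l$ to $(u_k^*,u_l^*)$. Their $\ell_1$ distance is therefore at most $2\min\{1,\tau_k+\tau_l\}$. Multiply by $7R^{-2}\|E^{kl}\|_{\max}$ and sum over $k\ne l$. □

*Proof of Theorem 1.1(1).* Take $R=6\sqrt\kappa$ and $Y\in\mathcal F(\mathcal I_{\rho R})$. Since $\tau(Y')=\tau(Y)$,

$$
\langle E,Y\rangle\ge x^{*T}Ex^*+\Big(\frac1\kappa-\frac{28}{36\kappa}\Big)\tau(Y).
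$$

Finally, $\tau(Y)=0$ forces $Y=x^*x^{*T}$. □

## 3 Cutting Plane Technique

We now select among the distant cuts. We separate a central point of a level set, using a tolerance that reflects the cost of the repair in Lemma 2.1.

**Algorithm 1.**

*Input:* $R\ge1$, $\epsilon>0$, and a level $\lambda$. Set $\eta=(mR)^{-2}$ and $\mathcal I=\mathcal I_{\rho R}$.

1. If $d(\mathcal I)>\lambda$, STOP and return $\mathcal I$.
2. Let $Y$ maximize $\log\det(Y+\eta I)$ over $\{Y\in\mathcal F(\mathcal I):\langle E,Y\rangle\le\lambda\}$.
3. If some cut satisfies $Y_{uv}<-\epsilon R^2(y_uy_v+\eta)$, add it to $\mathcal I$ and go to Step 1. Otherwise STOP.

**Proposition 3.1.** *On a short-range instance, Algorithm 1 adds at most*

$$1+12\,pm^3(\epsilon R)^{-2}\log(1+m^2R^2)$$

*cuts. If it stops in Step 3, then $d_+\le\lambda+16\epsilon p$.*

*Proof.* Let $Y,\tilde Y$ be consecutive maximizers, and let $uv$ be the cut added between them. Put $M=Y+\eta I$, and let $\theta_j>-1$ be the eigenvalues of $M^{-1/2}(\tilde Y-Y)M^{-1/2}$. The matrix $\tilde Y$ is feasible for the problem solved by $Y$, so first-order optimality gives $\sum_j\theta_j\le0$. The objective therefore drops by

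$$
-\sum_j\log(1+\theta_j)\ \ge\ \sum_j\big(\theta_j-\log(1+\theta_j)\big)\ \ge\ \tfrac14\min\{1,\max_j\theta_j^2\}.
$$

Since $\tilde Y_{uv}\ge0>Y_{uv}$, we have $\max_j\theta_j^2\ge Y_{uv}^2/(M_{uu}M_{vv})$. This ratio is at most one. Also $M_{uu}M_{vv}\le3(y_uy_v+\eta)$, so the ratio is at least $\epsilon^2R^4\eta/3=\epsilon^2R^2/(3m^2)$. By Hadamard's inequality, the objective ranges over an interval of length at most $pm\log(1+1/\eta)$. This proves the count.

Now suppose that the algorithm stops in Step 3. Let $U\in\mathcal F(\mathcal I_{\ge0})$ be the average of $xx^T$ over all conformations, so that $U_{uv}\ge m^{-2}$ on every cut. With $Y'$ from Lemma 2.1, the matrix

$$
(Y+\epsilon R^2Y'+\epsilon U)/(1+\epsilon R^2+\epsilon)
$$

satisfies every cut. Its energy is at most $\langle E,Y\rangle+14\epsilon p+2\epsilon p$. □

*Proof of Theorem 1.2(1).* Bisect on $\lambda\in[-p,p]$, restarting Algorithm 1 each time. We maintain levels $\lambda_\pm$ and a set $\mathcal I$ with $d(\mathcal I)\ge\lambda_-$ and $d_+\le\lambda_++16\epsilon p$. Initially $\lambda_\pm=\pm p$ and $\mathcal I=\mathcal I_{\rho R}$. After $O(\log(1/\epsilon))$ runs, $d(\mathcal I)\ge d_+-17\epsilon p$.

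Choose $R^5=m\epsilon^{-2}\log(m/\epsilon)$. In each run, the initial cuts and the added cuts both number $O(pm^2R^3)$. Replacing $\epsilon$ by $\epsilon/17$ completes the proof. □

## 4 Lattice Model Formulation

For the lower bounds we use short-range energies to simulate a nonnegative interaction of long range $R$.

### 4.1 A local quadratic form

Let $R$ be a sufficiently large integer, $\Lambda=(\mathbb Z/R\mathbb Z)^3$, and $P=R^3$. Every coordinate below is attached to a site of $\Lambda$. For coordinates or sites $i,j$, let $r_{ij}$ be one plus the $\ell_\infty$ distance between their sites. Let $\nabla:\mathbb R^P\to\mathbb R^{3P}$ be the forward difference operator, and put

$$
G=(I+R^2\nabla^T\nabla)^{-1}.
$$

**Lemma 4.1.** *We have $G\ge0$, $G\bar e=\bar e$, $G\succeq\bar e\bar e^T/P$, and*

$$
G_{ij}\le CR^{-2}r_{ij}^{-1},\qquad|(\nabla G)_{\alpha j}|\le CR^{-2}r_{\alpha j}^{-2},\qquad\|G\|_F\le C .
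$$

*Proof.* We have $R^2G=\int_0^\infty e^{-t/R^2}e^{-t\nabla^T\nabla}\,dt$. This gives $G\ge0$. Since $G\succ0$ and $\nabla\bar e=0$, the next two claims follow.

The heat kernel $h_t$ on $\mathbb Z^3$ has Fourier transform $\exp(-t\sum_{\nu=1}^3(2-2\cos\omega_\nu))$. Put $s=1+t$. Integrating by parts four times gives the standard bound

$$
|\nabla^qh_t(z)|\le Cs^{-(3+q)/2}(1+|z|/\sqrt s)^{-4},\qquad q=0,1.
$$

The kernel on $\Lambda$ is the sum of $h_t$ over periodic images. The images other than a nearest one contribute at most $Cs^{-q/2}R^{-3}$. Integration in $t$ now gives $C(1+|z|)^{-1-q}+CR^{-1-q}$, which proves the entrywise bounds. Finally, $\|G\|_F^2\le CPR^{-4}R=C$. □

We take *main* coordinates $x=(a,b)\in\mathbb R^{2P}$ and *auxiliary* coordinates $w=(\phi,\chi)\in\mathbb R^P\times\mathbb R^{3P}$. Define

$$
Q(x,w)=\|a+b-\nabla^T\chi\|^2+R^{-2}\|\chi\|^2+\|\nabla\phi\|^2+R^{-2}\|\phi\|^2-2R^{-1}\phi^T(a-b).
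$$

This form is strictly convex in $w$. The normal equations show that its minimizer is

$$
w=Kx:=\big(RG(a-b),\ R^2\nabla G(a+b)\big).
$$

The minimum is $(a+b)^TG(a+b)-(a-b)^TG(a-b)$. Hence

$$
Q(x,w)\ge Q(x,Kx)=4a^TGb. \tag{4.1}
$$

Applying (4.1) in each direction of an orthonormal basis extends it to vector-valued coordinates, with products read as inner products.

By Lemma 4.1, the rows $K_\alpha$ of $K$ satisfy

$$
|K_{\alpha i}|\le Cr_{\alpha i}^{-2},\qquad\|K_\alpha\|_1\le CR,\qquad\|K_\alpha\|_2\le C. \tag{4.2}
$$

Let $K=K^+-K^-$ be the entrywise decomposition into positive and negative parts.

### 4.2 The rotamer sets

Let $A$ be a large absolute constant, fixed in Section 6, and let $\sigma=(1,1,-1,-1)$. We encode each auxiliary coordinate as

$$
w_\alpha=A\sum_{j=1}^4\sigma_js_{\alpha j}.
$$

We create one residue for each of the $18P$ variables $x_i,s_{\alpha j}$. It has one *off* rotamer and $m-1$ identical *on* rotamers, and its variable is the sum of the indicators of the on rotamers.

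For $0\le\gamma\le1$, let $E$ be the matrix, in the rotamer indicators, of the quadratic form $f_\gamma/L$, where

$$
f_\gamma=Q(x,w)+\gamma(\|x\|^2+\|s\|^2).
$$

The coefficients of $f_\gamma$ are bounded, and they couple only sites at $\ell_\infty$ distance at most one. So an absolute constant $L=L(A)$ ensures $\sum_l\|E^{kl}\|_{\max}\le1$.

To place the residues in $\mathbb R^3$, fold $\Lambda$ by $F(i)=(|i_1|,|i_2|,|i_3|)$, where $|\cdot|$ is cyclic distance to zero. At most $8\cdot18$ residues have the same image. We put them at distinct points of $6F(i)+\{0,\dots,5\}^3$. Interacting residues are then within distance $11\sqrt3<20$. We call this short-range instance a *cell*.

**Lemma 4.2.** *A cell has $d_+=0$. If $\gamma>0$, then it is $(L/\gamma)$-exact, and $x^*$ has every residue off.*

*Proof.* Given $Y\in\mathcal F(\mathcal I_{\ge0})$, replace each variable by the sum of the vectors of its on rotamers. Then $\langle a_i,b_j\rangle\ge0$, and the squared norms of all the variables sum to $\tau(Y)$. By (4.1) and $G\ge0$, we get $L\langle E,Y\rangle\ge\gamma\tau(Y)$. The all-off conformation has energy zero. □

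Now let $\mathcal I$ be any set of cuts in a cell. Select one on rotamer at each residue. Let $H\subseteq\Lambda\times\Lambda$ consist of the pairs $(i,j)$ for which $\mathcal I$ contains the cut between the selected rotamers of $a_i$ and $b_j$. By averaging, we can make the selection so that

$$
|H|\le|\mathcal I|/(m-1)^2. \tag{4.3}
$$

Call a family of vectors $g=(g_k)$, one for each variable, *admissible* if the following hold.

- $\|g_k\|^2=\langle g_k,\xi_0\rangle$ for every $k$.
- For $k\ne l$, each of $g_k,\ \xi_0-g_k$ has nonnegative inner product with each of $g_l,\ \xi_0-g_l$. The only exceptions allowed are $\langle a_i,b_j\rangle$ with $(i,j)\notin H$.

Assign $g_k$ to the selected rotamer, $\xi_0-g_k$ to the off rotamer, and zero to the others. An admissible family then gives a point of $\mathcal F(\mathcal I)$, and so

$$
d(\mathcal I)\le f_\gamma(g)/L. \tag{4.4}
$$

## 5 Evading a Given Set of Cuts

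In this section we construct Gram matrices $T$ for the main coordinates. They are nonnegative on $H$, but their $ab$ block has negative $G$-weighted sum. We also bound the response of the auxiliary coordinates, so that the cuts involving those coordinates can be satisfied later.

For a $P\times P$ matrix $M$, put $\hat M=\frac12\begin{bmatrix}0&M\\M^T&0\end{bmatrix}$. Then $\langle\hat G,T\rangle=\sum_{i,j}G_{ij}T_{a_ib_j}$.

We use the Hardy–Littlewood maximal inequality [13, Chapter I] in the following form. If $\nu$ is a nonnegative measure on $\Lambda$ of mass at most $2\mu P$, then there is $S\subseteq\Lambda$ with $|S|\ge P/2$ and

$$
\nu\{j:r_{ij}\le r\}\le C\mu r^3\qquad\forall\,i\in S,\ r\ge1. \tag{5.1}
$$

Indeed, the Vitali covering lemma shows that at most $216\,\nu(\Lambda)/t$ sites have a ball of mass greater than $tr^3$. By Lemma 4.1, such a set $S$ satisfies

$$
\sum_{i,j\in S}G_{ij}\ge|S|^2/P\ge P/4. \tag{5.2}
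$$

### 5.1 The matrix for exactness

Put $\psi_i=\cos(2\pi i_1/R)$.

**Proposition 5.1.** *There is an absolute $c_0>0$ with the following property. Suppose that either*

*(a) $|H|\le c_0P^2/\sqrt{\log R}$, or*

*(b) $|\psi_i-\psi_j|\le1/2$ for all $(i,j)\in H$.*

*Then there is $T\succeq0$ with unit diagonal such that*

$$
T_{ij}\ge-R^{-2}\ \ \forall i,j,\qquad T_{a_ib_j}\ge0\text{ on }H,\qquad K^\pm_\alpha T(K^\pm_\alpha)^T\le C\ \ \forall\alpha,
$$

*and $\langle\hat G,T\rangle\le-c_0P/R^2$.*

*Proof.* Minimize $\langle\hat G,T\rangle$ over $T\succeq0$, subject to the first two displayed conditions, $T_{ii}\le1$, and $K_\alpha^\pm T(K_\alpha^\pm)^T\le1$. Write the optimal value as $-\mu P$, and put $\delta=\mu R^2\ge0$. It suffices to show $\delta\ge c$. Indeed, raising the diagonal to one preserves the objective, and by (4.2) it adds at most $C$ to the last constraints.

A small multiple of $I+\bar e\bar e^T$ is a Slater point. Duality therefore gives nonnegative diagonal matrices $D,D^\pm$, a symmetric $B\ge0$, and $W\ge0$ supported on $H$, with

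$$
X:=\hat G+\Gamma-B-\hat W\succeq0,\qquad \Gamma:=D+\sum_\pm(K^\pm)^TD^\pm K^\pm,
$$

$$
\operatorname{trace}D+\operatorname{trace}D^++\operatorname{trace}D^-+R^{-2}\bar e^TB\bar e=\mu P .
$$

By (4.2), the entries of the nonnegative matrix $\Gamma+B$ sum to at most $C\delta P$. Testing $X$ on $(u,\pm v)$ gives

$$
|u^T(G-W)v|\le C\delta P\qquad\forall\,u,v\in[-1,1]^P. \tag{5.3}
$$

*Case (b).* The vector $\psi$ has $\|\psi\|^2=P/2$. It is an eigenvector of $G$ with eigenvalue $(1+4R^2\sin^2(\pi/R))^{-1}\le1/17$. Hence

$$
\sum_{i,j}G_{ij}(\psi_i-\psi_j)^2\ge\tfrac{16}{17}P .
$$

The same sum for $W$ is at most $\frac14\bar e^TW\bar e\le\frac14(1+C\delta)P$. Expanding the square and using (5.3), the two sums differ by at most $C\delta P$. Therefore $\delta\ge c$.

*Case (a).* Suppose that $\delta$ is below a sufficiently small constant. Let $\nu$ put each diagonal entry of $D,D^+,D^-$ at its site, and take $S$ from (5.1). Restrict all matrices to the main coordinates over $S$. By (5.2) and (5.3), the entries of $W$ sum to at least $P/8$.

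We claim that $\Gamma_{ij}\le C\mu/r_{ij}$. The diagonal term is covered by (5.1) with $r=1$. The rest is at most $C\sum_z\nu(z)r_{zi}^{-2}r_{zj}^{-2}$. If $r_{zi}\le r_{zj}$, then $r_{zj}\ge\max\{r_{zi},r_{ij}/2\}$. By (5.1), such sites contribute at most

$$
C\sum_{r=1,2,4,\dots}\mu r\max\{r,r_{ij}\}^{-2}\le C\mu/r_{ij}.
$$

The remaining sites are handled symmetrically. This proves the claim.

It follows that $V=\hat G+\Gamma$ satisfies $0\le V_{ij}\le CR^{-2}r_{ij}^{-1}$. Therefore

$$
\sum_{i,j}V_{ij}^3\le CPR^{-6}\log R=C(\log R)/P .
$$

Let $X^\pm$ be the entrywise positive and negative parts of $X$. Then $X^+\le V$ and $\hat W\le V+X^-$. The Schur product theorem gives $\sum X_{ij}^3\ge0$, so

$$\sum(X_{ij}^-)^3\le\sum(X_{ij}^+)^3\le\sum V_{ij}^3.$$

Consequently $\sum W_{ij}^3\le C(\log R)/P$. By Hölder's inequality,

$$
P/8\le|H|^{2/3}\big(C(\log R)/P\big)^{1/3}.
$$

This contradicts (a) when $c_0$ is small. □

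### 5.2 The matrix for approximation

**Proposition 5.2.** *There is an absolute $c_1>0$ with the following property. If $|H|\le c_1P^2$, then there is $T\succeq0$, with unit diagonal and nonnegative $aa$ and $bb$ blocks, such that*

$$
T_{a_ib_j}\ge0\text{ on }H,\qquad\|KT\|_{\max}\le C,\qquad\langle\hat G,T\rangle\le-c_1\sqrt P/\log R .
$$

*Proof.* Minimize $\langle\hat G,T\rangle$ over $T\succeq0$, subject to the sign conditions, $T_{ii}\le1$, and $\|KT\|_{\max}\le1$. Let the value be $-\mu P$. As before, we may raise the diagonal afterwards, so it suffices to show $\mu\ge c/(\sqrt P\log R)$.

The same Slater point applies, and duality gives

$$
X:=\hat G+D+Z-B-\hat W\succeq0,\qquad Z:=\tfrac12(NK+K^TN^T),
$$

$$
\operatorname{trace}D+\sum_{i,\alpha}|N_{i\alpha}|=\mu P .
$$

Here $D\ge0$ is diagonal, $W\ge0$ is supported on $H$, and $B\ge0$ is symmetric and supported on the $aa$ and $bb$ blocks.

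Let $\nu$ put $D_{ii}$ at the site of $i$, and put $|N_{i\alpha}|$ at the sites of both $i$ and $\alpha$. Take $S$ from (5.1), and restrict all main indices to those over $S$.

We first bound $Z$. For $r=1,2,4,\dots$, let $K^{(r)}$ keep the entries of $K$ with $r\le r_{\alpha j}<2r$, and put $M=NK^{(r)}$. By (5.1), each row of $N$ has absolute sum at most $C\mu$. By (4.2), the entries of $M$ are then at most $C\mu r^{-2}$ in absolute value, and its absolute row sums are at most $C\mu r$. Its absolute column sums satisfy

$$
\sum_i|M_{ij}|\le Cr^{-2}\,\nu\{z:r_{zj}<2r\}\le C\mu r .
$$

Thus $\|M\|_{\rm op}\le C\mu r$ and $\|M\|_F^2\le CP\mu^2/r$, and so $\|M\|_{S_3}\le C\mu P^{1/3}$. Summing over $r$, and using $D_{ii}\le C\mu$, we get

$$
\|D\|_{S_3}+\|Z\|_{S_3}\le C\mu P^{1/3}\log R. \tag{5.4}
$$

Next we bound $B$. Since $B_{aa}\preceq(D+Z)_{aa}$, the cubes of the positive eigenvalues of $B_{aa}$ sum to at most $\|D+Z\|_{S_3}^3$. Since $B_{aa}\ge0$, we have $\operatorname{trace}B_{aa}^3\ge0$. Hence the absolute cubes of its negative eigenvalues obey the same bound. The $bb$ block is treated in the same way.

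By (5.4), each of $X_{aa}$, $X_{bb}$ and $Z$ now has Frobenius norm at most $C\mu\sqrt P\log R$. Changing the sign of the off-diagonal blocks of $X$ gives another semidefinite matrix, whose inner product with $X$ is nonnegative. That is,

$$
2\|X_{ab}\|_F^2\le\|X_{aa}\|_F^2+\|X_{bb}\|_F^2 .
$$

Since $X_{ab}=\frac12(G-W)+Z_{ab}$, we conclude that

$$
\|(G-W)_{S\times S}\|_F\le C\mu\sqrt P\log R. \tag{5.5}
$$

On the other hand, $W$ vanishes outside $H$. By (5.2), the entries of $G$ on $(S\times S)\setminus H$ sum to at least $P/4-\sqrt{|H|}\,\|G\|_F$. This is at least $P/8$ when $c_1$ is small. By Cauchy–Schwarz, the left side of (5.5) is at least $1/8$. □

## 6 Feasible Points and Lower Bounds

### 6.1 Extension to the auxiliary residues

For each $\alpha$, take new orthonormal vectors $o_1,\dots,o_4$ and set

$$
(n_{\alpha1},\dots,n_{\alpha4})=(o_1+o_2,\ o_3+o_4,\ o_1+o_3,\ o_2+o_4)/\sqrt2 .
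$$

These are unit vectors with $\sum_j\sigma_jn_{\alpha j}=0$. Distinct ones have inner product $0$ or $1/2$.

Let $t_i$ be vectors with Gram matrix $T$, and let $\xi_0,e_a,e_b$ be orthonormal. These three vectors, the span of the $t_i$, and the span of the $n_{\alpha j}$ are taken mutually orthogonal. The constants in Section 5 do not depend on $A$. We fix $A$ large enough for the next two proofs.

**Lemma 6.1.** *Let $\gamma=c_0/(10R^2)$. If $H$ satisfies (a) or (b) of Proposition 5.1, then $d(\mathcal I)<0$.*

*Proof.* We first construct a direction of descent at the all-off conformation. With $T$ from Proposition 5.1, put

$$
a_i=t_{a_i}+e_a/R,\qquad b_i=t_{b_i}+e_b/R .
$$

These vectors have equal norms. Their inner products are at least $-R^{-2}$, and are nonnegative except possibly for $\langle a_i,b_j\rangle=T_{a_ib_j}$ with $(i,j)\notin H$. By Proposition 5.1 and (4.2), the vectors $h^\pm_\alpha=(K^\pm x)_\alpha$ satisfy

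$$
\|h_\alpha^\pm\|\le C,\qquad\langle h_\alpha^\pm,x_i\rangle\ge-C/R .
$$

Define

$$
s_{\alpha j}=\frac{h_\alpha^{\sigma_j}}{2A}+\frac{e_a+e_b}4+n_{\alpha j}.
$$

Then $w=Kx$. For distinct auxiliary variables $s,s'$ and large $A$,

$$
0\le\frac1{4R}-\frac C{AR}\le\langle s,x_i\rangle<1,\qquad 0\le\frac18-\frac CA\le\langle s,s'\rangle\le\frac58+\frac CA<1 .
$$

Call the whole family $g$. All its squared norms lie in $[1,2]$. By (4.1),

$$
f_\gamma(g)\le-4c_0P/R^2+36\gamma P<0 .
$$

For small $\theta>0$, let

$$
g_k^\theta=\frac{\theta g_k+\theta^2\|g_k\|^2\xi_0}{1+\theta^2\|g_k\|^2}.
$$

Then $\|g_k^\theta\|^2=\langle g_k^\theta,\xi_0\rangle$. We check the three kinds of cuts.

- *On–on.* If $\langle g_k,g_l\rangle\ge0$, then $\langle g_k^\theta,g_l^\theta\rangle\ge0$.
- *On–off.* The inner product is $\|g_k^\theta\|^2-\langle g_k^\theta,g_l^\theta\rangle$. For two main variables it is nonnegative, because their norms agree. Otherwise it equals $\theta^2(\|g_k\|^2-\langle g_k,g_l\rangle)+o(\theta^2)>0$.
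- *Off–off.* The inner product tends to one as $\theta\to0$.

So $g^\theta$ is admissible for small $\theta$, and $f_\gamma(g^\theta)=\theta^2f_\gamma(g)+o(\theta^2)<0$. Now apply (4.4). □

**Lemma 6.2.** *Let $\gamma=0$. If $|H|\le c_1P^2$, then $d(\mathcal I)\le-cPR^{-5/2}/\log R$.*

*Proof.* Take $T$ from Proposition 5.2, let $\beta^2=R^{-1}-2R^{-2}$, and put

$$
a_i=(\xi_0+e_a)/R+\beta t_{a_i},\qquad b_i=(\xi_0-e_a)/R+\beta t_{b_i}.
$$

Then $\|x_i\|^2=\langle x_i,\xi_0\rangle=1/R$. The $aa$ and $bb$ inner products are nonnegative, and $\langle a_i,b_j\rangle=\beta^2T_{a_ib_j}$. Among main variables, the on–off cuts hold because the norms agree. The off–off inner products are at least $1-3/R$.

Let $w=Kx$. From (4.2) and $\|KT\|_{\max}\le C$ we get

$$
|\langle w_\alpha,x_i\rangle|\le C/R,\qquad\|w_\alpha\|^2=\sum_iK_{\alpha i}\langle w_\alpha,x_i\rangle\le C .
$$

Define

$$
s_{\alpha j}=\tfrac12\xi_0+h_{\alpha j},\qquad h_{\alpha j}=\frac{\sigma_j}{4A}w_\alpha+\beta_\alpha n_{\alpha j},
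$$

where $\beta_\alpha\in[0,1/2]$ is chosen so that $\|h_{\alpha j}\|=1/2$. Then $A\sum_j\sigma_js_{\alpha j}=w_\alpha$ and $\|s_{\alpha j}\|^2=\langle s_{\alpha j},\xi_0\rangle$.

The two rotamer vectors of this residue are $\frac12\xi_0\pm h_{\alpha j}$. Their inner products are at least

- $\frac14-\frac18-C/A$ with a rotamer vector of another auxiliary residue;
- $\frac1{2R}-C/(AR)$ with $x_i$;
- $\frac12-C/A-1/R$ with $\xi_0-x_i$.

All three bounds are positive, so the family is admissible. By (4.1), its value is

$$4\beta^2\langle\hat G,T\rangle\le-c\sqrt P/(R\log R).$$

Now apply (4.4). □

### 6.2 Proofs of the lower bounds

Suppose that $p\ge18P$. Take $q=\lfloor p/(18P)\rfloor\ge p/(36P)$ cells, placed far apart. Add isolated residues with one rotamer and zero energy to bring the total to $p$. Lemma 4.2 holds for the resulting instance.

Feasible points of the cells can be combined by using a common $\xi_0$ and putting the components orthogonal to $\xi_0$ in mutually orthogonal spaces. Across cells this gives $Y_{uv}=y_uy_v\ge0$. Therefore $d(\mathcal I)$ is at most the sum of the values of the cells under their internal cuts. Each of these values is nonpositive.

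*Proof of Theorem 1.1(2).* Take $\gamma$ as in Lemma 6.1 and $R=\lfloor c_2\sqrt\kappa\rfloor$. Choose $c_2$ small enough that $L/\gamma\le\kappa$ and $18P\le\kappa^{3/2}$. The instance is then $\kappa$-exact, with $d_+=0$.

If $d(\mathcal I)=0$, then both (a) and (b) fail in every cell. The failure of (a), with (4.3), gives

$$
|\mathcal I|\ge q\,c_0(m-1)^2P^2/\sqrt{\log R}\ge c\,pm^2\kappa^{3/2}/\sqrt{\log\kappa}.
$$

The failure of (b) gives a cut between some $a_i$ and $b_j$ with $|\psi_i-\psi_j|>1/2$. The first coordinates of $F(i)$ and $F(j)$ then differ by more than $R/(4\pi)$. This cut has range at least $6R/(4\pi)-5\ge c\sqrt\kappa$. □

*Proof of Theorem 1.2(2).* Take $\gamma=0$ and $R=\lfloor c_3(\epsilon\log(1/\epsilon))^{-2/5}\rfloor$. For small $c_3$, we have $18P\le\epsilon^{-6/5}$.

Suppose that $|\mathcal I|\le\frac12qc_1(m-1)^2P^2$. By (4.3), Lemma 6.2 applies to at least half of the cells. Hence

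$$
d(\mathcal I)\le-c\,pR^{-5/2}/\log R\le-c\,c_3^{-5/2}\epsilon p<d_+-\epsilon p
$$

when $c_3$ is small. So $d(\mathcal I)\ge d_+-\epsilon p$ requires $|\mathcal I|\ge c\,pm^2R^3$. □

In both theorems, only $O(pm^2)$ cuts join interacting residues. This is a vanishing fraction of the required cuts as $\kappa\to\infty$ or $\epsilon\to0$.

## 7 Conclusion

For short-range SCP in three dimensions, the worst-case number of nonnegativity cuts per residue grows like $m^2\kappa^{3/2}$ for exactness and, at fixed $m$, like $\epsilon^{-6/5}$ for approximation. Both rates hold up to logarithmic factors, under the size and radius conditions of Theorems 1.1 and 1.2. The range needed for exactness is of order $\sqrt\kappa$. On the extremal instances, almost all of the required cuts have $E_{uv}=0$, so the score $E_{uv}Y_{uv}$ gives no information about them.

The logarithmic gaps remain open, as does the factor $m^{3/5}$ in Theorem 1.2. The lower bound instances are synthetic, and the normalization of $E$ is sensitive to large clash energies. The results therefore describe worst-case growth and do not predict the counts for the particular proteins in [4].
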